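\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\vt}{\mathbf t}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Joint Maximum Likelihood Estimation for Exploratory Item Factor Analysis with Unknown Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint maximum likelihood (JML) estimation of item factor models needs no prior for the latent factors. However, its theory takes the link function as known, and the link determines the scale on which people are measured. In this paper, we study the global maximizer of the joint likelihood when each binary item has its own arbitrary nondecreasing link and no bounds are placed on the parameters. We assume a fixed number of factors, true links with slopes bounded away from zero on bounded intervals, and people sampled from a continuous positive density on a connected open set. As the numbers $N$ of people and $J$ of items grow, the loading directions are recovered up to a linear map, and the number of factors is selected consistently, provided that the loadings do not concentrate near a hyperplane. If they do not concentrate near the union of a hyperplane and a line, the person parameters are also recovered up to an affine map, that is, on an interval scale. For items sampled from a population, this condition is necessary. With complete data and $N\ge J^{3/2}$, the truncated mean squared error of the person parameters on compact subsets is $O(\log J/J)$. This is within a logarithmic factor of the best rate possible in a logistic model with known item parameters. The main tool is a rigidity theorem that bounds the parameter error of any monotone solution linearly by its error in the response probabilities, plus a sampling term. Responses missing completely at random are also covered.
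\end{abstract}

\section{Introduction}

Exploratory item factor analysis \citep[IFA;][]{bock1988} explains the binary responses of $N$ people to $J$ items by $K$ latent factors. The probability of a positive response is an increasing function, called the link, of a linear combination of the factors. Standard practice adds two assumptions that substantive theory seldom supplies. The factors are taken to be normal, and the link is taken to be logistic or probit.

The first assumption can be avoided by joint maximum likelihood (JML) estimation, which goes back to \citet{birnbaum1968}. \citet{clz2019} show that a norm-constrained JML estimator recovers the response probabilities, and the loadings up to a rotation, when $N$ and $J$ both diverge. Later work gives optimal rates, criteria for the number of factors, and limiting distributions \citep{clz2020,chenli2022,wang2022,cuixu2025,huanggu2026}. These results keep the second assumption and rely on it, since it is the inverse link that turns the response probabilities into a matrix of low rank. The assumption also matters in applications. Guessing, slipping and asymmetry change the link from item to item, and a wrong functional form can produce spurious factors \citep{mcdonald1974}. Moreover, if the link is only a convention, then distances between estimated factor scores may be a convention too.

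With one factor, this is indeed the case. Unknown monotone links determine the latent trait only on an ordinal scale \citep{mokken1971,douglas1997}. With several factors, order information can determine a metric. This idea underlies conjoint measurement \citep{luce1964} and nonmetric factor analysis \citep{kruskal1974}. The work closest to ours is \citet{peress2012}, who shows that person parameters can be identified in the multidimensional compensatory model with unknown item-specific curves, and proposes semiparametric estimators. We are not aware of convergence rates for the person parameters or loadings in this model.

Several neighbouring problems have been studied. \citet{abk2023} treat ordinal scaling and unfolding from exact rankings, and \citet{arias2017} and \citet{ellenberg2019} obtain rates for exact comparisons of distances. \citet{ganti2015} and \citet{chao2026} analyze low-rank models with one unknown link shared by all entries. \citet{koyejo2013} give algorithms that fit a separate monotone function to each row. \citet{feng2023} estimates the mean matrix of a general nonlinear factor model, in which the factors themselves are not identified.

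In this paper, we maximize the joint likelihood over the person parameters, the loadings, and one nondecreasing link per item. Given $K$, the estimator has no tuning parameter. Suppose that $K$ is fixed, that the true links have slopes bounded below on bounded intervals, and that people are sampled from a continuous positive density on a connected open set. For complete data, our findings are as follows.
\begin{enumerate}
\item If the loadings do not concentrate near a hyperplane, their directions are consistently estimated up to a linear map, whatever the relative growth of $N$ and $J$. A penalized likelihood then selects $K$ consistently.
\item If the loadings do not concentrate near the union of a hyperplane and a line, the person parameters are consistently estimated up to an affine map. For items sampled from a population, no estimator can guarantee this when the condition fails. In particular, perfect simple structure does not determine an interval scale, whereas adding a positive fraction of cross-loading items for each factor does.
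\item Under the same condition and $N\ge J^{3/2}$, the truncated mean squared error of the person parameters on compact subsets is $O(\log J/J)$. In a logistic model, order $1/J$ is unavoidable even if all item parameters are known.
\end{enumerate}

Our main contribution is the rigidity theorem (Theorem~\ref{thm:rigid}) behind these statements. The fitted links are step functions and the fitted parameters are unbounded, so we can neither invert a known link nor expand the likelihood around the truth. Instead, we show that each cross-loading item imposes an approximate functional equation on the distortions of the latent scale, and that monotonicity alone makes this equation stable at the linear rate.

Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:comp} comments on computation, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

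\section{Link-free Joint Maximum Likelihood Estimation}\label{sec:main}

\subsection{IFA Models with Unknown Link Functions}

Person $i$ has a parameter $\bt_i\in\R^K$. Item $j$ has a loading vector $\ba_j\in\R^K$ and a nondecreasing link $f_j:\R\to[0,1]$. Given these, the responses are independent with
\begin{equation}\label{eq:model}
\Pr(Y_{ij}=1)=p_{ij}=f_j(\ba_j^\top\bt_i).
\end{equation}
The link absorbs the intercept and the length of $\ba_j$, so we take $\|\ba_j\|=1$, where $\|\cdot\|$ is the Euclidean norm. The model includes the multidimensional logistic and normal ogive models, with or without item-specific lower and upper asymptotes.

We call any such collection $(\bt_i,\ba_j,f_j)$ with vectors in $\R^k$ a \emph{$k$-factor solution}, and write $P=(p_{ij})$ for its probability matrix. True values carry a star and form a $K$-factor solution. Throughout, $N,J\ge2$.

Let $W_{ij}=1$ if $Y_{ij}$ is observed and $W_{ij}=0$ otherwise. We use the sampling scheme of \citet{clz2019}, in which $n=NJ$ corresponds to complete data.
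\begin{enumerate}
\item[A1.] The $W_{ij}$ are i.i.d.\ Bernoulli variables with mean $n/(NJ)$, where $n\ge N+J$. They are independent of the responses and the parameters.
\end{enumerate}

\subsection{The Estimator}

The joint log-likelihood is
$$l(P)=\sum_{i,j}W_{ij}\{Y_{ij}\log p_{ij}+(1-Y_{ij})\log(1-p_{ij})\},$$
with $0\log0=0$. A \emph{link-free JML estimator} (LJMLE) with $k$ factors is any $k$-factor solution that maximizes $l$. Its probability matrix is denoted by $\hat P_k$. Unless stated otherwise, $k=K$.

An LJMLE always exists, even when there are perfect scores. Indeed, the numbers $\ba_j^\top\bt_i$ can order the $J$ columns in only finitely many ways, and for each of them the feasible matrices form a compact set. We say that a solution has \emph{isotonic links} if its links maximize $l$ given its $\bt_i$ and $\ba_j$. Every LJMLE has this property.

\subsection{Theoretical Properties: Recovery of Response Probabilities}

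We begin with a preliminary bound. Let $L=1+\log\min(N,J)$ and define
$$\Delta^2(P)=\frac1{NJ}\sum_{i,j}(p_{ij}-p^*_{ij})^2,\qquad
r_k=\frac{k(N+J)L}{n}+\Big(\frac{JL}{n}\Big)^{2/3}.$$

\begin{theorem}\label{thm:prob}
Under A1, there is an absolute constant $C$ such that the following holds with probability at least $1-3e^{-(N+J)/3}$. For every $k\ge1$ and every $k$-factor solution with isotonic links,
\begin{equation}\label{eq:basic}
l(P)-l(P^*)+\frac n2\Delta^2(P)\le Cnr_k .
\end{equation}
In particular, $\Delta^2(\hat P_K)\le 2Cr_K$.
\end{theorem}

The proof combines two known devices, the rounding of isotonic fits \citep{kotlowski2016} and the counting of sign patterns of low-rank matrices \citep{warren1968,srebro2005}. A rate of similar form is known for seriation, which corresponds to one factor \citep{flammarion2019}. For fixed $K$, we have $r_K\to0$ exactly when $n/\{(N+J)L\}\to\infty$. With complete data, this only requires $N,J\to\infty$.

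\subsection{Theoretical Properties: Recovery of Loadings and Person Parameters}

Let $T(\bt)=B\bt+\mathbf c$ be an invertible affine map, and write $[\bv]=\bv/\|\bv\|$. Replacing $\bt_i$ by $T(\bt_i)$ and $\ba_j$ by $[B^{-\top}\ba_j]$ leaves $P$ unchanged once the links are shifted and rescaled. This is the usual indeterminacy of oblique rotation, location and scale. For a $K$-factor solution and a set $S\subset\R^K$, we therefore consider the losses
\begin{align*}
\mathcal L_a(T)&=\frac1J\sum_{j=1}^J\big\|[B^{-\top}\ba_j]-\ba_j^*\big\|^2,\\
\mathcal L_\theta(T;S)&=\frac1N\sum_{i:\,\bt_i^*\in S}\min\big\{\|T(\bt_i)-\bt_i^*\|^2,1\big\}.
\end{align*}
Infima over $T$ are over invertible affine maps. The second loss is truncated because a person with extreme responses may be placed arbitrarily far away. We use the following conditions.

\begin{enumerate}
\item[A2.] For each $R>0$ there is $c_R>0$ such that $f_j^*(t')-f_j^*(t)\ge c_R(t'-t)$ for all $j$ and all $-R\le t<t'\le R$.
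\item[A3.] The $\bt_i^*$ are i.i.d.\ from a distribution $\mu$. It has a density that is continuous and positive on a connected open set $\Omega$ with $\mu(\Omega)=1$.
\item[A4.] For every unit vector $\bw$, $\ \dfrac1J\displaystyle\sum_{j=1}^J(\bw^\top\ba_j^*)^2\ge\delta$.
\item[A5.] For all unit vectors $\bu$ and $\bw$, $\ \dfrac1J\displaystyle\sum_{j=1}^J(\bw^\top\ba_j^*)^2\{1-(\bu^\top\ba_j^*)^2\}\ge\delta$.
\end{enumerate}
Here $K$, $\delta>0$, $\mu$ and the $c_R$ do not depend on $N$, $J$ or $n$.

Condition A2 requires no smoothness, and not even continuity. Condition A3 allows correlated, skewed and multimodal factors, and the estimator does not use $\mu$. Condition A4 is the singular value condition of \citet{clz2019}, applied to the normalized loadings. It says that the loadings do not concentrate near a hyperplane $\bw^\perp$. Condition A5 implies A4. It says that the loadings do not concentrate near the union of a hyperplane $\bw^\perp$ and a line $\R\bu$, and it can hold only if $K\ge2$.

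Our central result applies to all solutions at once, however they are obtained.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume A2 and A3. There is an event of probability at least $1-1/N$, depending only on $\bt_1^*,\dots,\bt_N^*$, on which the following statements hold for every $k$-factor solution, with
$$\eps^2=\Delta^2(P)+\frac{\log N}{N}.$$
\begin{enumerate}
\item[(a)] If A4 holds and $k<K$, then $\eps\ge c$.
\item[(b)] If A4 holds and $k=K$, then $\inf_T\mathcal L_a(T)\le C\eps^{2/(K+2)}$.
\item[(c)] If A5 holds and $k=K$, then for every compact $S\subset\Omega$,
$$\inf_T\big\{\mathcal L_\theta(T;S)+\mathcal L_a(T)\big\}\le C\eps^2 .$$
\end{enumerate}
The positive constants $c$ and $C$ depend only on $K$, $\delta$, $\mu$, the $c_R$ and, in (c), on $S$.
\end{theorem}

The idea behind (c) can be seen with three items that measure $t_1$, $t_2$ and $t_1+t_2$. A solution that fits exactly can only replace these by monotone functions $H_1(t_1)$, $H_2(t_2)$ and $H_0(t_1+t_2)$. If it has two factors, then after rescaling,
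$$H_1(t_1)+H_2(t_2)=H_0(t_1+t_2).$$
This is Pexider's equation, whose monotone solutions are affine \citep{aczel1966}. In our setting, the equation holds only at sampled points, and with errors inside the arguments. A jump of $H_k$ can magnify such an error without limit. The proof shows that the magnified part is a small fraction of the distance from $H_k$ to an affine function, so it can be absorbed into the quantity being bounded.

Since $n\le NJ$, we have $r_K\ge N^{-2/3}$, which dominates $\log N/N$. Theorems~\ref{thm:prob} and~\ref{thm:rigid} thus give the following.

\begin{theorem}\label{thm:rate}
Assume A1--A4. With probability at least $1-1/N-3e^{-(N+J)/3}$, every LJMLE satisfies
$$\inf_T\mathcal L_a(T)\le Cr_K^{1/(K+2)}.$$
If A5 also holds, then on the same event, for every compact $S\subset\Omega$,
\begin{equation}\label{eq:rate}
\inf_T\big\{\mathcal L_\theta(T;S)+\mathcal L_a(T)\big\}\le Cr_K .
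\end{equation}
The constants depend on the same quantities as in Theorem~\ref{thm:rigid}.
\end{theorem}

The set $S$ can have $\mu(S)$ arbitrarily close to one. Hence, under A5, $\inf_T\mathcal L_\theta(T;\R^K)\to0$ in probability whenever $r_K\to0$. If $N\ge J^{3/2}$, then $J^2n\le N^3$, and so $(J/n)^{2/3}\le N/n$. The bound \eqref{eq:rate} is then $O\{(N/n)\log J\}$, where $n/N$ is the expected number of responses per person. For complete data it is $O(\log J/J)$.

\subsection{Theoretical Properties: Necessity and Optimality}

The next theorem shows that the line in A5 cannot be omitted, and that the rate just described can be improved by at most a logarithmic factor.

\begin{theorem}\label{thm:lower}
Assume A1--A3, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that every $\ba_j^*$ lies in $\mathcal H\cup\{\bu,-\bu\}$, for a fixed hyperplane $\mathcal H$ through the origin and a fixed unit vector $\bu\notin\mathcal H$. Then there is a second model satisfying A1--A3, with the same loadings and the same distribution of the data, such that no estimator has $\inf_T\mathcal L_\theta(T;\R^K)\to0$ in probability under both models.
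\item[(b)] Suppose that $f_j^*(t)=1/\{1+\exp(-d_j-b_jt)\}$ with bounded $b_j$, and that $n/N\to\infty$. Let $S\subset\Omega$ be compact with $\mu(S)>0$. There is $c>0$ such that every estimator of the person parameters, even one that knows $\mu$ and all item parameters, satisfies
$$\Pr\Big\{\inf_T\mathcal L_\theta(T;S)\ge cN/n\Big\}\to1.$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Let the $\ba_j^*$ be drawn i.i.d., independently of the people, from a distribution $\nu$ on the unit sphere whose support spans $\R^K$. Suppose that $r_K\to0$. There is an estimator with $\inf_T\mathcal L_\theta(T;\R^K)\to0$ in probability under every model satisfying A1--A3 if and only if $\nu$ is not supported on the union of a hyperplane and a line through the origin. In that case the LJMLE is such an estimator.
\end{corollary}

For $K=2$, the condition asks for three pairwise nonparallel loading directions. For general $K$, suppose that every factor has pure items, so that the support of $\nu$ contains the coordinate vectors. Then the condition holds exactly when, for each factor, a positive fraction of items load both on it and on some other factor. Thus cross-loadings, which test developers often try to remove, are what fixes the scale when the links are unknown.

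\subsection{Selection of Number of Factors}

Let $\hat K$ be the smallest maximizer over $k\ge1$ of
$$l(\hat P_k)-kn\sqrt{r_1}.$$
This criterion is in the spirit of \citet{chenli2022}, but needs no link.

\begin{theorem}\label{thm:K}
If A1--A4 hold and $r_1\to0$, then $\Pr(\hat K=K)\to1$.
\end{theorem}

Condition A5 is not needed here. The penalty is chosen for simplicity and is not tuned for finite samples.

\section{Computation}\label{sec:comp}

Given the person parameters and loadings, the isotonic links are found item by item with the pool-adjacent-violators algorithm. Maximizing over the remaining parameters is a nonconvex problem, and we do not provide an efficient algorithm that is guaranteed to solve it.

Exact maximization is not essential. Suppose that a $K$-factor solution with isotonic links has $l(P)\ge l(P^*)-n\gamma$ for some $\gamma\ge0$, as happens when it is within $n\gamma$ of the maximum. Then \eqref{eq:basic} gives $\Delta^2(P)\le2Cr_K+2\gamma$, and Theorem~\ref{thm:rate} holds for this solution with $r_K+\gamma$ in place of $r_K$. More generally, Theorem~\ref{thm:rigid} turns a bound on $\Delta^2(P)$ for any method that fits \eqref{eq:model} into a bound for its parameters.

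\section{Discussion}\label{sec:disc}

We have shown that, under A1--A4, large-scale exploratory IFA can recover the number of factors and the loading directions without a specified link or prior. Whether people can also be measured on an interval scale depends on the geometry of the loadings, as expressed by A5.

Several questions remain. First, the rate for the person parameters is shown to be nearly optimal only when $N\ge J^{3/2}$, and it is proved on compact subsets of $\Omega$. We make no optimality claim for the loadings. Second, A3 has no counterpart in the known-link theory, which allows quite general person configurations. We use it only through the uniform bound \eqref{eq:vc} below, so fixed configurations obeying that bound are covered. Third, the constants in Theorem~\ref{thm:rigid} are not tracked in $K$. Finally, the paper is theoretical. Fast algorithms with guarantees, finite-sample performance and standard errors all call for further study.

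\appendix

\section{Proof of Theorem~\ref{thm:prob}}

We condition on the true parameters. Let $m=\min\{J,\lceil(n/(JL))^{1/3}\rceil\}$.

\paragraph{Rounding.} Write $p\in[0,1]$ as $\sin^2\phi$ with $\phi\in[0,\pi/2]$. Let $\phi'$ be the nearest of the angles $(2s-1)\pi/(4m)$, $s=1,\dots,m$, with ties broken downward, and put $q=\sin^2\phi'$. The map $p\mapsto q$ is nondecreasing, and $|p-q|\le1/m$. We have $p-q=\sin(\phi-\phi')\sin(\phi+\phi')$. Also $\sin2\phi'\ge1/m$, so $|\sin(\phi+\phi')|\le2\sin2\phi'$. The Bernoulli Kullback--Leibler divergence therefore satisfies
$$\mathrm{KL}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{\pi^2}{m^2}.$$

Take a solution with isotonic links, and round $P$ entrywise to get $Q$. Among the observed entries of a column, consider those that share a value of $p_{ij}$. This value equals the mean of their responses. Otherwise, moving it slightly toward that mean would preserve monotonicity and increase $l$. Consequently,
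\begin{equation}\label{eq:round}
l(P)-l(Q)=\sum_{i,j}W_{ij}\mathrm{KL}(p_{ij},q_{ij})\le\frac{2\pi^2n}{m^2}
\end{equation}
on the event $\sum W_{ij}\le2n$, which has probability at least $1-e^{-n/3}$.

\paragraph{Counting.} Let $\mathcal Q_k$ be the set of rounded matrices of $k$-factor solutions. For suitable thresholds $\tau_{js}$, each is determined by the nonzero signs of the $M=NJm$ quadratic polynomials $\ba_j^\top\bt_i-\tau_{js}$ in $V=k(N+J)+Jm$ variables. By \citet{warren1968}, $M\ge V$ polynomials of degree at most two in $V$ real variables take at most $(8eM/V)^V$ sign patterns in $\{-1,1\}^M$. If $M<V$, there are at most $2^V$ patterns. Since $M/V\le\min(N,J^2)$, we get $\log|\mathcal Q_k|\le CVL$. The choice of $m$ and the inequality $J^{-2}\le N/n$ give
\begin{equation}\label{eq:count}
\log|\mathcal Q_k|+n/m^2\le Cnr_k.
\end{equation}

\paragraph{Union bound.} For $p,q\in[0,1]$ we have $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$. Thus, for fixed $Q$,
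$$E\exp[\{l(Q)-l(P^*)\}/2]\le\prod_{i,j}\Big\{1-\frac{n}{2NJ}(q_{ij}-p_{ij}^*)^2\Big\}\le\exp\{-n\Delta^2(Q)/2\}.$$
By Markov's inequality, with probability at least $1-\sum_{k\ge1}e^{-k(N+J)}$,
$$l(Q)-l(P^*)+n\Delta^2(Q)\le2\log|\mathcal Q_k|+2k(N+J)\quad\text{for all $k$ and }Q\in\mathcal Q_k.$$
Combining this with \eqref{eq:round}, \eqref{eq:count} and $\Delta^2(Q)\ge\Delta^2(P)/2-m^{-2}$ proves \eqref{eq:basic}. The last claim follows from $l(\hat P_K)\ge l(P^*)$. \qed

\section{Proof of Theorem~\ref{thm:rigid}}

The constants $c$ and $C$ may change from line to line, but never depend on the solution. Since the losses are bounded, we may assume that $\eps$ is below a small constant. Let $\Delta_j^2=N^{-1}\sum_i(p_{ij}-p_{ij}^*)^2$ and $Q_\sigma=[-\sigma,\sigma]^K$.

\subsection{Preliminaries}

\paragraph{The event.} Let $\mu_N$ be the empirical distribution of the $\bt_i^*$. Let $\mathcal B$ be the class of intersections of at most $2K+4$ open or closed half-spaces. Its Vapnik--Chervonenkis dimension depends only on $K$. The relative deviation inequalities \citep[Theorem~5.1]{bbl2005} imply that, with probability at least $1-1/N$, every $A\in\mathcal B$ satisfies
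$$|\mu_N(A)-\mu(A)|\le C\big\{\sqrt{\mu(A)\log N/N}+\log N/N\big\}.$$
We work on this event. It gives
\begin{equation}\label{eq:vc}
|\mu_N(A)-\mu(A)|\le\kappa\,\mu(A)+\frac{C\log N}{\kappa N}\qquad(A\in\mathcal B,\ 0<\kappa\le1).
\end{equation}
The rest of the argument is deterministic. Recall that $\log N/N\le\eps^2$.

\paragraph{Anchor items.} Call item $j$ \emph{good} if $\Delta_j^2\le2\eps^2/\delta$. At most $\delta J/2$ items are not good. The summands in A4 and A5 are at most one. So, for any choice of the unit vectors, some good item has a summand of at least $\delta/2$.

Apply A4 repeatedly, with $\bw$ orthogonal to the loadings already chosen. This gives $K$ good items, relabelled $1,\dots,K$ and called anchors, each at distance at least $\sqrt{\delta/2}$ from the span of the earlier ones. The matrix $(\ba_1^*,\dots,\ba_K^*)$ therefore has a bounded inverse. Every item has an expansion
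$$\ba_j^*=\sum_{k=1}^K\alpha_k\ba_k^*,\qquad c\le\|\bal\|\le C.$$

Under A5, fix an anchor $k$, take $\bu=\ba_k^*$, and take $\bw$ orthogonal to the other anchors. The resulting good item has $|\alpha_k|\ge\sqrt{\delta/2}$ and $\sum_{l\ne k}|\alpha_l|\ge\sqrt{\delta/2}$. We call it the \emph{partner} of $k$. It satisfies
\begin{equation}\label{eq:partner}
|\alpha_k|\ge c\quad\text{and}\quad|\alpha_l|\ge c\ \text{ for some }l\ne k.
\end{equation}
These constants depend only on $K$ and $\delta$. Fix a constant $\Gamma\ge4$ so large that $|\alpha_k|(\Gamma-1)\ge2\|\bal\|_1+2$ for every such partner.

\paragraph{Local coordinates.} Enlarge $S$ to a nonempty compact connected subset of $\Omega$; for (a) and (b), a single point will do. Choose a closed neighbourhood $S'\subset\Omega$ of $S$ of fixed radius, and $R$ with $\|\bt\|\le R$ on $S'$. Define
$$f_j^-(p)=\inf\{t\in[-R,R]:f_j^*(t)\ge p\},$$
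with value $R$ if the set is empty. This function is nondecreasing. By A2, $|f_j^-(p)-t|\le|p-f_j^*(t)|/c_R$ for $|t|\le R$.

Fix $\bz\in S$ and a small constant $\tau\in(0,1]$, and put
$$t_{ij}=\frac{\ba_j^{*\top}(\bt_i^*-\bz)}\tau,\qquad x_{ij}=\frac{f_j^-(p_{ij})-\ba_j^{*\top}\bz}{\tau},\qquad s_{ij}=\ba_j^\top\bt_i,\qquad e_{ij}=|x_{ij}-t_{ij}|.$$
Let $\vt_i=(t_{i1},\dots,t_{iK})^\top$, so that $t_{ij}=\bal^\top\vt_i$. We choose $\tau$ so that the cube $Q_\Gamma$ in these coordinates lies in $S'$. The density of $\mu$ in these coordinates is then between $c$ and $C$ on $Q_\Gamma$. With $I=\{i:\vt_i\in Q_\Gamma\}$, we have
\begin{equation}\label{eq:order}
x_{ij}<x_{i'j}\ \Rightarrow\ s_{ij}<s_{i'j},\qquad\qquad\frac1N\sum_{i\in I}e_{ij}^2\le C\Delta_j^2.
\end{equation}
Define $h_j(t)=\max\{s_{ij}:i\in I,\ x_{ij}\le t\}$, with $\max\emptyset=-\infty$. This function is nondecreasing and right-continuous. For $i\in I$,
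\begin{equation}\label{eq:h}
x_{ij}\le t\ \Rightarrow\ s_{ij}\le h_j(t),\qquad\qquad x_{ij}>t\ \Rightarrow\ s_{ij}>h_j(t).
\end{equation}

Let $\rho_j=C_0(\eps^2+\Delta_j^2)^{1/(K+2)}$, where $C_0$ is a large constant. Call $i\in I$ \emph{$j$-accurate} if $e_{ik}\le\rho_j$ for all $k\in\{1,\dots,K,j\}$.

\begin{lemma}\label{lem:order}
Suppose that $\rho_j\le1/4$.
\begin{enumerate}
\item[(i)] Every point of $Q_\Gamma$ is within sup-distance $\rho_j$ of $\vt_i$ for some $j$-accurate $i$.
\item[(ii)] The fitted vectors $\ba_1,\dots,\ba_K$ are linearly independent.
\item[(iii)] For a $K$-factor solution, write $\ba_j=\sum_k\beta_k\ba_k$ and $G(\bv)=\sum_{k=1}^K\beta_kh_k(v_k)$. There is a constant $C_1$ such that
\begin{equation}\label{eq:sandwich}
h_j(\bal^\top\bv-C_1\rho_j)\le G(\bv)\le h_j(\bal^\top\bv+C_1\rho_j)\qquad(\bv\in Q_{\Gamma-1}).
\end{equation}
In particular, for $\bv,\bv'\in Q_{\Gamma-1}$,
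\begin{equation}\label{eq:mono}
\bal^\top(\bv'-\bv)\ge2C_1\rho_j\ \Rightarrow\ G(\bv')\ge G(\bv).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:vc}, a cube of side $\rho_j$ in $Q_\Gamma$ contains a fraction at least $c\rho_j^K-C\eps^2$ of the people. By \eqref{eq:order}, the fraction who are in $I$ but not $j$-accurate is at most $C(\eps^2+\Delta_j^2)/\rho_j^2=CC_0^{-K-2}\rho_j^K$. For large $C_0$, the first fraction exceeds the second.

(ii) Suppose that $\sum_k\beta_k\ba_k=0$ with $\bbe\ne0$. By (i), choose $j$-accurate $i$ and $i'$ near $\sgn(\bbe)$ and $-\sgn(\bbe)$, where $\sgn(0)=1$. By \eqref{eq:order}, $\beta_k(s_{ik}-s_{i'k})>0$ whenever $\beta_k\ne0$. But these terms sum to zero, a contradiction.

(iii) By (i), $h_1,\dots,h_K$ are finite on $[1-\Gamma,\Gamma-1]$. Choose $j$-accurate people $i^\pm$ near $\bv\pm3\rho_j\sgn(\bbe)$. By \eqref{eq:h}, $\beta_ks_{i^-k}\le\beta_kh_k(v_k)\le\beta_ks_{i^+k}$ for each $k$. Summing gives $s_{i^-j}\le G(\bv)\le s_{i^+j}$. Also $|x_{i^\pm j}-\bal^\top\bv|\le(1+4\|\bal\|_1)\rho_j<C_1\rho_j$. Now apply \eqref{eq:h} to item $j$.
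\end{proof}

\subsection{Proof of Parts (a) and (b)}

For small $\eps$ we have $\rho_1\le1/4$. Lemma~\ref{lem:order}(ii) then shows that the solution has at least $K$ factors, which proves (a). From now on it has exactly $K$ factors, and $k$ indexes coordinates.

Let $D_k=h_k(1)-h_k(-1)$ for $k\le K$. Applying \eqref{eq:h} to a $1$-accurate person near the origin shows that $D_k>0$. Choose $B$ so that $B^{-\top}\ba_k=D_k\ba_k^*$ for all $k\le K$.

Fix an item $j$ with $\rho_j\le1/4$. Consider a vector $\bu$ each of whose coordinates is $0$ or $\pm2/m_k$, with $m_k$ a positive integer. If $u_k\ne0$, divide $[-1,1]$ into $m_k$ equal intervals, and let $v_k$ and $v_k+u_k$ be the endpoints of one chosen uniformly at random. If $u_k=0$, let $v_k=0$. By telescoping, $h_k(v_k+u_k)-h_k(v_k)$ has mean $D_ku_k/2$. Averaging \eqref{eq:mono} therefore gives
\begin{equation}\label{eq:tele}
\bal^\top\bu\ge2C_1\rho_j\ \Rightarrow\ \tilde\bbe^\top\bu\ge0,\qquad\text{where }\tilde\beta_k=\beta_kD_k.
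\end{equation}

Let $\gamma=\|[\bal]-[\tilde\bbe]\|$ and $\bu^0=([\bal]-[\tilde\bbe])/2$. Then $[\bal]^\top\bu^0=\gamma^2/4=-[\tilde\bbe]^\top\bu^0$. For $0<x\le1$ we have $|x-2/\lceil2/x\rceil|\le x^2/2$. So there is a vector $\bu$ of the above form with $\|\bu-\bu^0\|\le\|\bu^0\|^2/2=\gamma^2/8$. If $\gamma>0$, then $\tilde\bbe^\top\bu<0$ and $[\bal]^\top\bu\ge\gamma^2/8$. Hence \eqref{eq:tele} forces $\gamma^2\le C\rho_j$.

Since $B^{-\top}\ba_j=\sum_k\tilde\beta_k\ba_k^*$ and the anchor matrix is well conditioned,
$$\|[B^{-\top}\ba_j]-\ba_j^*\|^2\le C\rho_j.$$
This is trivial when $\rho_j>1/4$. Averaging over $j$ and using Jensen's inequality proves (b).

\subsection{Two Analytic Lemmas}

The first lemma is a mean-square stability bound for Pexider's equation.

\begin{lemma}\label{lem:pexider}
Let $K\ge2$, $\|\bal\|\le C$ and $|\alpha_1|,|\alpha_2|\ge c$. Write $t_0=\bal^\top\vt$. For bounded measurable functions $H_0,\dots,H_K$, put
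$$F(\vt)=\sum_{k=1}^KH_k(t_k)-H_0(t_0),\qquad\Phi(\sigma)=\int_{Q_\sigma}F^2.$$
For each $\sigma\in[1,2]$ there are affine functions $g_0,\dots,g_K$ such that $g_0(t_0)=\sum_{k\ge1}g_k(t_k)$ identically and
$$\int_{Q_\sigma}\{H_k(t_k)-g_k(t_k)\}^2d\vt\le C\Phi(\sigma),\qquad k=0,\dots,K.$$
\end{lemma}

\begin{proof}
Let $\eta=\Phi(\sigma)^{1/2}$, and let $\varphi$ be a fixed smooth probability density supported in $(-1,1)$. Fix $k\ge1$, choose $l\in\{1,2\}\setminus\{k\}$, and put $\lambda=\alpha_k/\alpha_l$. Define
$$V(t_k)=\int H_0(\bal^\top\vt)\prod_{m\ne k}\varphi(t_m)\,dt_m .$$
Integrating $F$ against the same weight shows that $H_k-V$ is within $C\eta$ of a constant in $L^2[-\sigma,\sigma]$.

The substitution $t_l\mapsto t_l-\lambda t_k$ shows that $V$ is smooth. Its first and second derivatives are obtained by replacing $\varphi(t_l)$ with $-\lambda\varphi'(t_l)$ and $\lambda^2\varphi''(t_l)$. Insert $H_0(t_0)=\sum_{m\ge1}H_m(t_m)-F$ in the formula for $V''$. Since $\int\varphi''=0$, we find that $V''$ is within $C\eta$ of the constant $\lambda^2\int H_l\varphi''$ in $L^2[-\sigma,\sigma]$. Moreover,
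$$\int V''\varphi=-\int V'\varphi'=-\lambda\int F(\vt)\,\varphi'(t_k)\varphi'(t_l)\prod_{m\ne k,l}\varphi(t_m)\,d\vt=O(\eta),$$
because the last weight annihilates every function of a single coordinate. The constant is therefore $O(\eta)$, and $\|V''\|_{L^2[-\sigma,\sigma]}\le C\eta$. Thus $V$, and hence $H_k$, is within $C\eta$ in $L^2[-\sigma,\sigma]$ of an affine function $g_k$.

It follows that $H_0(t_0)-\sum_{k\ge1}g_k(t_k)$ has norm at most $C\eta$ in $L^2(Q_\sigma)$. Integrate it against $(\alpha_1\partial_k-\alpha_k\partial_1)\prod_m\varphi(t_m)$, which annihilates functions of $t_0$. This gives $|\alpha_1g_k'-\alpha_kg_1'|\le C\eta$. We may therefore change the slope of $g_k$ to $\alpha_kg_1'/\alpha_1$ at a cost of $C\eta$. The sum $\sum_{k\ge1}g_k(t_k)$ is then an affine function $g_0$ of $t_0$.
\end{proof}

The second lemma controls how much a monotone function can magnify errors in its argument. Its essential feature is the factor $1/\Lambda$.

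\begin{lemma}\label{lem:env}
Let $0<d\le1$. On $[a-d,b+d]$, let $H$ be monotone and right-continuous, let $g$ be affine, and suppose that $|H|,|g|,|g'|\le M$. For $\Lambda\ge10M$ and $t\in[a,b]$, define
$$U(t)=\sup_{t'\in[a,b]}\{|H(t')-H(t)|-\Lambda|t'-t|\}\ge0.$$
Then
$$\int_a^bU^2\le\frac{180M}{\Lambda d}\int_{a-d}^{b+d}(H-g)^2.$$
\end{lemma}

\begin{proof}
By changing signs, we may assume that $H$ is nondecreasing. We may also assume that it is Lipschitz. Indeed, after extending $H$ as a constant to the right, the averages $m\int_t^{t+1/m}H$ converge to $H$ everywhere. Fatou's lemma then applies on the left side, and dominated convergence on the right.

Put $R=H-g$, and let $U_+$ be the supremum restricted to $t'\ge t$. Apply the rising sun lemma to $H(t)-\Lambda t$. Up to endpoints, $\{U_+>0\}$ is a union of disjoint intervals $(v,v')$. On each of them,
$$q:=H(v')-H(v)\ge\Lambda(v'-v)\qquad\text{and}\qquad U_+\le q.$$
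Hence $\int_v^{v'}U_+^2\le q^3/\Lambda$. On the other hand, $\int_v^{v'}\{H-g(v)\}^2dH\ge q^3/12$, and $|g-g(v)|\le q/10$ on $(v,v')$. Minkowski's inequality gives $\int_v^{v'}R^2dH\ge q^3/30$. Summing over the intervals,
$$\int_a^bU_+^2\le\frac{30}\Lambda\int_a^bR^2dH=\frac{30}\Lambda\Big\{\frac{R(b)^3-R(a)^3}3+g'\int_a^bR^2\Big\}.$$

If $y=R(b)>0$, monotonicity gives $R\ge y/2$ on $[b,b+yd/(2M)]\subset[b,b+d]$. Thus $y^3\le(8M/d)\int_b^{b+d}R^2$. The term $-R(a)^3$ is bounded in the same way using $[a-d,a]$. The expression in braces is therefore at most $(3M/d)\int_{a-d}^{b+d}R^2$. The supremum over $t'\le t$ is treated symmetrically.
\end{proof}

\subsection{Proof of Part (c)}

Steps 1--3 show that, near $\bz$, the fitted score of each anchor is almost an affine function of its true score. For definiteness, consider anchor $1$. Label its partner $0$, and suppose that $l=2$ in \eqref{eq:partner}. Let $\bal$, $\bbe$ and $G$ refer to item $0$. Since this item is good, $\rho_0$ is as small as we wish.

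\paragraph{Step 1: normalization.} Put $D=|\beta_1|\{h_1(1/2)-h_1(-1/2)\}$. Fix $k\ge2$ and $y,y'\in[1-\Gamma,\Gamma-1]$ with $|y-y'|\le c$, where $c$ is small. Apply \eqref{eq:mono} with $v_1'=-v_1=\sgn(\alpha_1)/2$, with $\{v_k,v_k'\}=\{y,y'\}$ in either order, and with all other coordinates zero. This is allowed because $\bal^\top(\bv'-\bv)\ge|\alpha_1|/2$. We obtain
$$|\beta_k|\,|h_k(y)-h_k(y')|\le D.$$
So the oscillation of $\beta_kh_k$ on $[1-\Gamma,\Gamma-1]$ is at most $CD$ for $k\ge2$. Exchanging the roles of coordinates $1$ and $2$ extends this to $k=1$.

Let $\Gamma'=2\|\bal\|_1+1$. Use \eqref{eq:sandwich} at $\bv=\pm(\Gamma-1,0,\dots,0)^\top$. By the choice of $\Gamma$, it gives $|h_0-G(\mathbf 0)|\le CD$ on $[-\Gamma',\Gamma']$. Applying \eqref{eq:h} to a $0$-accurate person near the origin gives $h_0(-1)<h_0(1)$. Hence $D>0$, and in particular $\beta_1\ne0$. For $k\ge1$, define
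\begin{align*}
H_k&=\beta_k\{h_k-h_k(0)\}/D,&S_{ik}&=\beta_k\{s_{ik}-h_k(0)\}/D,\\
H_0&=\{h_0-G(\mathbf 0)\}/D,&S_{i0}&=\{s_{i0}-G(\mathbf 0)\}/D.
\end{align*}
The functions $H_0,\dots,H_K$ are monotone and right-continuous. Each $H_k$ is bounded by $C$ on the range of $t_k$ over $Q_2$. Moreover, $|H_1(1/2)-H_1(-1/2)|=1$. For $i\in I$, the identity $\ba_0=\sum_k\beta_k\ba_k$ and \eqref{eq:h} give
\begin{equation}\label{eq:S}
S_{i0}=\sum_{k=1}^KS_{ik},\qquad S_{ik}\text{ lies between }H_k(x_{ik}-)\text{ and }H_k(x_{ik})\quad(k=0,\dots,K).
\end{equation}
Define $F$ and $\Phi$ as in Lemma~\ref{lem:pexider}. Note that $\Phi(2)\le C$.

\paragraph{Step 2: a contraction inequality.} We claim that, for $1\le\sigma<\sigma'\le2$ and $d=\sigma'-\sigma$,
\begin{equation}\label{eq:contract}
\Phi(\sigma)\le2^{-4K-1}\Phi(\sigma')+Cd^{-4K}\eps^2.
\end{equation}

Take the functions $g_k$ of Lemma~\ref{lem:pexider} at radius $\sigma'$. Their coefficients are bounded, because the $H_k$ and $\Phi$ are. Put $R_k=H_k-g_k$. Let $Z_k$ be the range of $t_k$ over $Q_\sigma$, and let $d_1=cd$ with $c$ small. Write $\|R_k\|$ for the $L^2$ norm of $R_k$ on the $2d_1$-neighbourhood of $Z_k$.

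On this neighbourhood, the image under $t_k$ of Lebesgue measure on $Q_{\sigma'}$ has density at least $cd^{K-1}$. This is clear for $k\ge1$. For $k=0$, start from a point of $Q_\sigma$ at which $t_0$ is within $2d_1$ of the required value. Move $t_2,\dots,t_K$ freely by a small multiple of $d$, and solve for $t_1$, which moves by at most $d$. Consequently,
\begin{equation}\label{eq:R}
\|R_k\|^2\le Cd^{1-K}\Phi(\sigma').
\end{equation}

Set $\Lambda=C_2d^{-K}$ and $\omega=\Lambda\eps$. The large constant $C_2$ is chosen at the end of this step, and the constants $C$ up to that point do not depend on it. If $\omega>d_1$, then $\Phi(\sigma)\le C\le C\Lambda^4\eps^2$, and \eqref{eq:contract} holds. So assume that $\omega\le d_1$. Let $U_k$ be the function of Lemma~\ref{lem:env} for $H_k$ on the closed $d_1$-neighbourhood of $Z_k$. That lemma gives
\begin{equation}\label{eq:U}
\int U_k^2\le\frac C{\Lambda d}\|R_k\|^2.
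\end{equation}

Cover $Z_k$ by disjoint intervals of length $\omega$ that meet it, and call them bins. By Markov's inequality, each bin contains a point at which $U_k^2$ and $R_k^2$ are both at most three times their averages over the bin. Let $\bar t_k$ be this point for the bin containing $t_k$. The step functions $\bar U_k(t_k)=U_k(\bar t_k)$ and $\bar R_k(t_k)=R_k(\bar t_k)$ satisfy $\int\bar U_k^2\le3\int U_k^2$ and $\int\bar R_k^2\le3\|R_k\|^2$. On $Q_\sigma$, define
$$\bar F(\vt)=\sum_{k=1}^K\bar R_k(t_k)-\bar R_0(t_0)=\sum_{k=1}^KH_k(\bar t_k)-H_0(\bar t_0)+O(\omega).$$
The second equality holds because the $g_k$ cancel. Write $\mu[\cdot]$ and $\mu_N[\cdot]$ for integrals over $\{\vt\in Q_\sigma\}$. We make three comparisons, in which sums over $k$ run from $0$ to $K$.

First, the definition of $U_k$ gives $|F-\bar F|\le\sum_k\bar U_k(t_k)+C\Lambda\omega$ on $Q_\sigma$. Therefore
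\begin{equation}\label{eq:c1}
\Phi(\sigma)\le C\mu[\bar F^2]+C\sum_k\int U_k^2+C\Lambda^2\omega^2.
\end{equation}

Second, the product $\bar R_k\bar R_l$ is constant on each set obtained by restricting $\vt\in Q_\sigma$ to one bin for $t_k$ and one bin for $t_l$. These sets belong to $\mathcal B$. Applying \eqref{eq:vc} with $\kappa=1/\Lambda$ to each of them gives
\begin{align*}
\big|\mu_N[\bar R_k\bar R_l]-\mu[\bar R_k\bar R_l]\big|
&\le\frac1\Lambda\mu\big[|\bar R_k\bar R_l|\big]+\frac{C\Lambda\eps^2}{\omega^2}\int|\bar R_k|\int|\bar R_l|\\
&\le\frac C\Lambda\|R_k\|\,\|R_l\|.
\end{align*}
Summing over $k$ and $l$,
\begin{equation}\label{eq:c2}
\mu[\bar F^2]\le\mu_N[\bar F^2]+\frac C\Lambda\sum_k\|R_k\|^2.
\end{equation}

Third, let $\vt_i\in Q_\sigma$. If $e_{ik}<d_1$, then \eqref{eq:S} and the definition of $U_k$ give
\begin{equation}\label{eq:point}
|S_{ik}-H_k(\bar t_{ik})|\le\bar U_k(t_{ik})+\Lambda(e_{ik}+\omega).
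\end{equation}
If this is the case for every $k$, the identity in \eqref{eq:S} yields
$$|\bar F(\vt_i)|\le\sum_k\{\bar U_k(t_{ik})+\Lambda e_{ik}\}+C\Lambda\omega.$$
The same bound holds if some $e_{ik}\ge d_1$, since $|\bar F|\le C\le\Lambda d_1$ for large $C_2$. By \eqref{eq:vc}, the part of $Q_\sigma$ in which $t_k$ lies in a given bin has $\mu_N$-measure at most $C\omega$. Together with \eqref{eq:order}, this gives
\begin{equation}\label{eq:c3}
\mu_N[\bar F^2]\le C\sum_k\int U_k^2+C\Lambda^2(\eps^2+\omega^2).
\end{equation}

Combining \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} with \eqref{eq:R} and \eqref{eq:U}, we obtain
$$\Phi(\sigma)\le\frac{Cd^{-K}}\Lambda\Phi(\sigma')+C\Lambda^4\eps^2=\frac C{C_2}\Phi(\sigma')+CC_2^4d^{-4K}\eps^2.$$
Taking $C_2$ large proves \eqref{eq:contract}.

\paragraph{Step 3: local recovery.} We iterate \eqref{eq:contract} along $\sigma_m=2-2^{-m}$, $m\ge1$, as is customary in regularity theory \citep{giaquinta1982}. Since $\Phi$ is bounded,
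$$\Phi(3/2)\le C\eps^2\sum_{m\ge1}2^{-(4K+1)(m-1)}2^{4K(m+1)}\le C\eps^2.$$
Now use the construction of Step 2 with $\sigma=1$ and $\sigma'=3/2$. Here $\Lambda$ and $d_1$ are constants, $\omega\le d_1$ for small $\eps$, and $\|R_1\|^2+\int U_1^2\le C\eps^2$. For $\vt_i\in Q_1$,
$$\min\{|S_{i1}-g_1(t_{i1})|,1\}\le\bar U_1(t_{i1})+|\bar R_1(t_{i1})|+C(e_{i1}+\eps).$$
This follows from \eqref{eq:point} if $e_{i1}<d_1$, and is trivial otherwise. As in \eqref{eq:c3}, the squares of the right side sum to at most $CN\eps^2$.

By monotonicity, the averages of $H_1$ over $[1/2,1]$ and $[-1,-1/2]$ differ by at least one. Since $\|R_1\|\le C\eps$, it follows that $|g_1'|\ge1/2$. Therefore
$$\frac1N\sum_{i:\,\vt_i\in Q_1}\min\{|g_1^{-1}(S_{i1})-t_{i1}|^2,1\}\le C\eps^2,$$
and $g_1^{-1}(S_{i1})$ is a nonconstant affine function of $\ba_1^\top\bt_i$.

The same argument applies to every anchor. The fitted anchors form a basis by Lemma~\ref{lem:order}(ii), and $\|\bt_i^*-\bz\|\le\tau$ implies $\vt_i\in Q_1$. So there is an invertible affine map $T_{\bz}$ with
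\begin{equation}\label{eq:local}
\frac1N\sum_{i:\,\|\bt_i^*-\bz\|\le\tau}\min\{\|T_{\bz}(\bt_i)-\bt_i^*\|^2,1\}\le C\eps^2.
\end{equation}

\paragraph{Step 4: one map for all of $S$.} Let $\bz,\bz'\in S$ with $\|\bz-\bz'\|\le\tau/2$. Inside the ball of radius $\tau/2$ about $\bz$, place $K+1$ small cubes of fixed size around the vertices of a regular simplex. By \eqref{eq:vc}, each contains at least $cN$ people. By \eqref{eq:local}, each contains a person whose errors under $T_{\bz}$ and $T_{\bz'}$ are both at most $C\eps$. Thus $T_{\bz'}T_{\bz}^{-1}$ moves the vertices of a well-conditioned simplex by at most $C\eps$. It is therefore within $C\eps$ of the identity on bounded sets.

Cover $S$ by a fixed finite family of open balls of radius $\tau/4$ with centres in $S$. Since $S$ is connected, so is their intersection graph. Let $T=T_{\bz_1}$ for one centre $\bz_1$. For every other centre $\bz$, the map $TT_{\bz}^{-1}$ is within $C\eps$ of the identity on bounded sets. Summing \eqref{eq:local} over the centres gives $\mathcal L_\theta(T;S)\le C\eps^2$.

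\paragraph{Step 5: the loadings.} Take $\bz=\bz_1$. Fix an item $j$, and put $\bb=[B^{-\top}\ba_j]$ and $\gamma=\|\ba_j^*-\bb\|$, where $B$ is the linear part of $T$. Then $s_{ij}$ is a strictly increasing affine function of $\bb^\top T(\bt_i)$. We show that $\gamma^2\le C(\eps^2+\Delta_j^2)$. We may assume that $\gamma\ge\eps$.

There are orthonormal vectors $\bu,\bw$ and a number $\lambda\in[0,1]$ with
$$\ba_j^*=\lambda\bu+(\gamma/2)\bw,\qquad\bb=\lambda\bu-(\gamma/2)\bw.$$
In the original coordinates, take the cube centred at $\bz$ with half-side $\xi=\tau/\sqrt K$ and with $\bu$ and $\bw$ among its axes. Cut it perpendicularly to $\bu$ into $\lceil8/\gamma\rceil$ equal slabs. In each slab, consider the two ends $\{\pm\bw^\top(\bt-\bz)\ge\xi/2\}$. By \eqref{eq:vc}, each end contains at least $c\gamma N$ people.

If $i$ is in the positive end and $i'$ is in the negative end of the same slab, then
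$$\ba_j^{*\top}(\bt_i^*-\bt_{i'}^*)\ge\gamma\xi/4,\qquad\bb^\top(\bt_i^*-\bt_{i'}^*)\le-\gamma\xi/4.$$
Let $E_i=\tau e_{ij}+\min\{\|T(\bt_i)-\bt_i^*\|,1\}$. If $E_i$ and $E_{i'}$ were both less than $\gamma\xi/8$, we would have $x_{ij}>x_{i'j}$ and $s_{ij}<s_{i'j}$, contrary to \eqref{eq:order}. So each slab has an end in which everyone has $E_i\ge\gamma\xi/8$. These ends together contain at least $cN$ people. By \eqref{eq:order} and \eqref{eq:local}, $\gamma^2\le C(\Delta_j^2+\eps^2)$. Averaging over $j$ gives $\mathcal L_a(T)\le C\eps^2$. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose $\bw$ orthogonal to $\mathcal H$ with $\bu^\top\bw=1$. Define
$$\Psi(\bt)=\bt+\tfrac12\sin(\bu^\top\bt)\,\bw,\qquad\chi(t)=t+\tfrac12\sin t.$$
Then $\Psi$ is a diffeomorphism of $\R^K$. It satisfies $\ba^\top\Psi(\bt)=\ba^\top\bt$ for $\ba\in\mathcal H$, and $\ba^\top\Psi(\bt)=\chi(\ba^\top\bt)$ for $\ba=\pm\bu$. Replace $\bt_i^*$ by $\Psi(\bt_i^*)$, and replace $f_j^*$ by $f_j^*\circ\chi^{-1}$ when $\ba_j^*=\pm\bu$. The new model satisfies A1--A3 and has the same $P^*$. We may therefore use the same data for both models.

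Suppose that estimates $\hat\bt_i$ are consistent under both. Then there is a sequence $\eta_N\to0$ such that, with probability tending to one, some invertible affine maps $T_1$ and $T_2$ satisfy
$$\|T_1(\hat\bt_i)-\bt_i^*\|\le\eta_N,\qquad\|T_2(\hat\bt_i)-\Psi(\bt_i^*)\|\le\eta_N$$
for all but $\eta_NN$ people. These people become dense in any fixed closed ball in $\Omega$. Taking $K+1$ of them near the vertices of a simplex shows that $T_2T_1^{-1}$ has bounded coefficients. Hence $\Psi$ is a uniform limit of affine maps on the ball, and so is affine there. This is impossible, since the sine is not affine on any interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $X_i$ be the observed data of person $i$, and put $\sigma=\sqrt{N/n}$ and $p=\mu(S)$. For $\xi=c\sigma$, define
$$q_i=\sup_{\bv}\Pr(\|\bt_i^*-\bv\|\le\xi\mid X_i).$$
The Kullback--Leibler divergence between the laws of $X_i$ at $\bt$ and $\bt+\mathbf h$ is at most $C\|\mathbf h\|^2/\sigma^2$. By Pinsker's inequality and the $L^1$-continuity of translation, the laws of $(\bt_i^*,X_i)$ and $(\bt_i^*-\mathbf h,X_i)$ differ in total variation by at most $C\|\mathbf h\|/\sigma+o(1)$ as $\mathbf h\to0$.

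Take $M$ shifts $\mathbf h$ spaced $3\xi$ apart along a line, starting at zero. For any function $\bv(X_i)$, the events $\{\|\bt_i^*-\mathbf h-\bv(X_i)\|\le\xi\}$ are disjoint. Therefore $Eq_i\le1/M+CMc+o(1)$. Choose $M$ large and then $c$ small, so that $Eq_i\le p/8$ eventually. With probability tending to one, $\sum_iq_i\le pN/4$ and at least $3pN/4$ people lie in $S$.

On this event, suppose that $\mathcal L_\theta(T;S)<(p/4)\xi^2/(K+2)^2$ for some $T$. Then at least $pN/2$ people have $\|T(\hat\bt_i)-\bt_i^*\|\le\xi/(K+2)$. Among their estimates, choose a simplex of maximal volume in the affine hull. It has at most $K+1$ vertices, and all these estimates have barycentric coordinates in $[-1,1]$. For each of these people, $\bt_i^*$ is then within $\xi$ of the same affine combination of the true parameters of the vertices.

Fix the set of vertices, and condition on the data and on the true parameters of the vertices. The remaining $\bt_i^*$ are independent, and each lies within $\xi$ of its prescribed point with probability at most $q_i$. When $\sum_iq_i\le pN/4$, Hoeffding's inequality bounds the probability of at least $pN/2-K-1$ such occurrences by $e^{-c'N}$. A union bound over at most $(N+1)^{K+1}$ vertex sets completes the proof.
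\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Suppose that $\nu$ is not supported on such a union. Then $\int(\bw^\top\ba)^2\{1-(\bu^\top\ba)^2\}\,d\nu(\ba)$ is positive for all unit vectors $\bu$ and $\bw$, and has a positive minimum by compactness. The left side of A5 converges to it uniformly, being a polynomial in $(\bu,\bw)$ whose coefficients are sample moments. So A5 holds for some $\delta>0$ with probability tending to one, and Theorem~\ref{thm:rate} applies. Conversely, if $\nu$ is supported on such a union, the line is not contained in the hyperplane, because the support spans $\R^K$. Then Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Since $r_1\to0$ forces $N\to\infty$, the events of Theorems~\ref{thm:prob} and~\ref{thm:rigid} have probability tending to one. We work on them, and use $l(\hat P_K)\ge l(P^*)$ and $r_k\le kr_1$. Once $r_1$ is small, \eqref{eq:basic} gives, for every $k>K$,
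$$l(\hat P_k)-l(\hat P_K)\le C(K+1)(k-K)nr_1<(k-K)n\sqrt{r_1}.$$
For $k<K$, Theorem~\ref{thm:rigid}(a) gives $\Delta^2(\hat P_k)\ge c^2/2$ for large $N$. Hence, eventually,
$$l(\hat P_k)-l(\hat P_K)\le CKnr_1-nc^2/4<-Kn\sqrt{r_1}.$$
In both cases the criterion is smaller at $k$ than at $K$.
\end{proof}

\end{document}
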